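# Eigenvalue blow-up on Calabi–Yau landscapes: a quadratic law for the condition number, and metrics whose top eigenvalue barely grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much eigenvalue blow-up the constant determinant condition forces on a nonconstant Kähler metric on $\mathbb C^K$. The condition number $\lambda_{\max}/\lambda_{\min}$ must grow at least like $|\theta|^{2-o(1)}$ along a sequence, and $2$ is the largest exponent valid in all dimensions. Neither completeness nor any bound on a potential is assumed. The top eigenvalue alone behaves differently. Its growth exponent is at least $2/K$, but we give explicit non-flat solutions with exponent $(2+o(1))\log K/K$. This rate, including the constant $2$, is optimal among $U(K-1)\times U(1)$-invariant metrics. The lower bounds extend the Riebesehl–Schulz Liouville theorem for the complex Monge–Ampère equation from bounded to polynomially growing Hessians.

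## 1. Introduction

Gracyk [2026] studies natural gradient descent for complex networks under a Kähler information metric $h$ and argues that Ricci-flat metrics damage the usual guarantees. The mechanism is spectral. If $\det h\equiv\kappa$ and $\widetilde K$ eigenvalues are at most $\mu$, then
$$\lambda_{\max}\ge\big(\kappa/\mu^{\widetilde K}\big)^{1/(K-\widetilde K)}.\tag{1.1}$$
The Calabi–Yau results of that paper, Lemmas 6 and 7, take as hypotheses both the presence of small eigenvalues and the blow-up condition
$$\lambda_{\max}=\Omega\big(\kappa/\mu^{\widetilde K-1}\big).\tag{1.2}$$

Inequality (1.1) concerns a single matrix. For a Kähler metric, however, $\det h\equiv\kappa$ is an elliptic equation. We ask what this equation forces when nothing is assumed about the spectrum.

It forces ill-conditioning at a dimension-free rate: unless $h$ is constant, its condition number grows with exponent at least $2$ (Theorem 1). It forces very little growth of the top eigenvalue: the best exponent is $K^{-1+o(1)}$ (Theorems 2 and 3). Our examples also attain equality in (1.1) along a ray on which $\mu\to0$, so (1.2) does not follow from Ricci-flatness.

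## 2. Related work

**Connections to Liouville theorems for the metric.** Riebesehl and Schulz [1984] proved that a Kähler metric on $\mathbb C^K$ with constant determinant is constant if it is uniformly equivalent to the Euclidean metric. Hein [2019], Klemmensen [2025] and Benabida [2026] treat products, cones and asymptotically conical backgrounds, again under uniform equivalence. To our knowledge, no earlier result allows polynomial growth of the condition number or of the top eigenvalue.

**Connections to Liouville theorems for the potential.** A second line of work constrains a potential. Li and Sheng [2018] assume completeness and quadratic growth. Chu and Liu [2026] remove completeness, Hu and Sheng [2026] need only a quadratic lower bound, and Chen, Hu and Sheng [2026] assume convexity. Our hypotheses involve only the eigenvalues.

**Tools and examples from complex geometry.** The last step of Theorem 1 uses a theorem of Chiu [2019] on harmonic 1-forms, which extends work of Conlon and Hein [2013] and requires Euclidean volume growth. Lemma 1 supplies that growth. Liu [2016] proved an analogue of Lemma 1 under nonnegative bisectional curvature, and Wang [2026] proved a related dimension bound, with no volume factor, under nonnegative Ricci curvature. Our proof combines the Gram determinant method of P. Li [1997] with a form of the local Morse inequality of Berman [2004].

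Sharpness in Theorem 1 comes from the metrics of Y. Li [2019], Conlon and Rochon [2021] and Székelyhidi [2019]. The local ansatz in Theorem 2 is that of Apostolov, Calderbank and Gauduchon [2006], whose Ricci-flat solutions were studied by Martelli and Sparks [2009]. What we add there is the realization on $\mathbb C^K$, the choice of parameter, and the global Hessian bound.

## 3. Geometric setup

We work on $\mathbb C^K$, $K\ge2$, with the flat background $h_0=I$, and we scale $\kappa$ to $1$. Write $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$.

**Definition 1.** A *Calabi–Yau landscape* is a positive definite matrix field $h=(\partial_i\partial_{\bar j}\Phi)$, with $\Phi:\mathbb C^K\to\mathbb R$ smooth, such that $\det h\equiv1$. It is *axial* if the metric is invariant under $U(K-1)\times U(1)$.

Such metrics are Ricci-flat. Conversely, a Ricci-flat Kähler metric on $\mathbb C^K$ with polynomially bounded $\lambda_{\max}$ has constant determinant, since $\log\det h$ is pluriharmonic with a logarithmic upper bound.

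**Definition 2.** The *blow-up exponent* and the *condition exponent* of $h$ are
$$\mathsf b(h)=\limsup_{|\theta|\to\infty}\frac{\log\lambda_{\max}}{\log|\theta|},\qquad 
\mathsf c(h)=\limsup_{|\theta|\to\infty}\frac{\log(\lambda_{\max}/\lambda_{\min})}{\log|\theta|}.$$
Let $\mathsf b_K$ and $\mathsf c_K$ be their infima over nonconstant Calabi–Yau landscapes. Let $\mathsf b_K^{\rm ax}$ be the infimum of $\mathsf b$ over the nonconstant axial ones.

## 4. Theoretical results

### 4.1. Condition number results

**Theorem 1 (quadratic ill-conditioning).** *A Calabi–Yau landscape with $\lambda_{\max}/\lambda_{\min}\le C\langle\theta\rangle^{\gamma}$ for some $\gamma<2$ is constant. Moreover,*
$$2\le\mathsf c_K\le2+\frac2{K-1}.$$

*Sketch of proof.* The functions $\log\operatorname{tr}h$ and $\log\operatorname{tr}h^{-1}$ are subharmonic, so a Harnack inequality turns the pointwise bound on their sum into a bound on the sum of their suprema. An iteration over scales then verifies the hypotheses of Lemma 2.

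In the next two lemmas, $r$ is the $h$-distance from the origin and $B_R=\{r<R\}$.

**Lemma 1 (volume growth).** *If a Calabi–Yau landscape satisfies $\langle\theta\rangle\le C(1+r)^D$ for some $D>0$, then it is complete and $\operatorname{Vol}B_R\ge cR^{2K}$ for all $R$.*

**Lemma 2 (rigidity criterion).** *If in addition $\operatorname{tr}h\le C(1+r)^{2\vartheta}$ for some $\vartheta<1$, then $h$ is constant.*

### 4.2. Top eigenvalue results

For $K\ge3$ set
$$\varepsilon_K=K^{1/K}-1,\qquad p_K=\frac{\varepsilon_K}{1-K\varepsilon_K/(K-1)}=(1+o(1))\frac{\log K}{K}.$$

**Theorem 2 (slow blow-up).** *For every $K\ge3$ there is a non-flat axial Calabi–Yau landscape, with a nonnegative potential, such that*
$$\lambda_{\max}\le C\langle\theta\rangle^{2p_K}\quad\text{on }\mathbb C^K.$$
*On the axis $\{0\}\times\mathbb C$, $K-1$ of its eigenvalues coincide and are comparable to $\langle\theta\rangle^{2p_K}$. Moreover,*
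$$\frac2K\le\mathsf b_K\le2p_K.$$

For instance, $2p_{100}<0.1$.

*Remark.* Take the product of $\widetilde K$ copies of the example in dimension $K_0\ge3$, so that $K=\widetilde KK_0$. Along the diagonal of the axes, $\widetilde K$ eigenvalues equal a number $\mu\to0$, and all the others equal
$$\mu^{-1/(K_0-1)}=\mu^{-\widetilde K/(K-\widetilde K)}.$$
Thus (1.1) is an equality there, and (1.2) fails for every $\widetilde K\ge2$.

**Theorem 3 (the optimal axial rate).** *As $K\to\infty$,*
$$\mathsf b_K^{\rm ax}=(2+o(1))\frac{\log K}{K}.$$

*Sketch of proof.* Lemmas 2 and 3 force the potential to be small at distant points of the axis. Convexity then confines the moment map to a thin wedge. A maximum principle in that wedge shows that $\lambda_{\max}\le C\langle\theta\rangle^{2b}$ requires roughly $b\gtrsim e^{-Kb}$.

**Lemma 3 (moment map bound).** *Let $\Phi$ be an invariant potential of an axial Calabi–Yau landscape, and put $u=\sum_i\theta^i\partial_i\Phi$. If $u\to\infty$ as $|\theta|\to\infty$, then $u\le Cr^2$.*

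### 4.3. Convexity results

For a smooth loss $\mathcal L$, let $\Gamma(R)$ and $\beta(R)$ be the infimum and supremum of
$$\frac{\mathcal L_{i\bar j}v^i\bar v^j+\operatorname{Re}(\nabla_i\nabla_j\mathcal L\,v^iv^j)}{h_{i\bar j}v^i\bar v^j}\tag{4.1}$$
over $|\theta|\le R$ and $v\ne0$. These are the uniform versions of the convexity and smoothness parameters in [Gracyk, 2026, Lemmas 4 and 5]. When $\Gamma>0$, they give the contraction factor $1-\Gamma/\beta$ at the best learning rate.

**Corollary.** *Let $h$ be a nonconstant Calabi–Yau landscape, and suppose $\nu_1I\preceq(\mathcal L_{i\bar j})\preceq\nu_2I$ with $\nu_1>0$, as holds for the ridge loss. For every $\gamma<2$ there are arbitrarily large $R$ with $\Gamma(R)/\beta(R)\le R^{-\gamma}$.*

## 5. Conclusions

The constant determinant condition forces quadratic ill-conditioning in every dimension, while the forced growth of the top eigenvalue fades as the dimension increases.

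Two gaps remain. We do not determine $\mathsf c_K$ for fixed $K\ge3$, and without symmetry our bounds on $\mathsf b_K$ differ by a factor of order $\log K$. The metrics of Theorem 2 are incomplete, which [Gracyk, 2026] permits, and we do not claim that they arise from a network of finite width. The Corollary limits a guarantee and is not an oracle lower bound.

## 6. Main notations

The Riemannian metric is normalized so that $h=I$ is Euclidean.

| Symbol | Description |
|---|---|
| $\Delta=4\square$ | Laplacian of $h$, where $\square=h^{i\bar j}\partial_i\partial_{\bar j}$ |
| $(f,g)$ | $\operatorname{Re}(h^{i\bar j}\partial_if\,\partial_{\bar j}g)$ for real functions $f,g$ |
| $dV$ | Volume of $h$, equal to Lebesgue measure |
| $c,C$ | Positive constants, which may depend on $K$ and $h$ |
| $C_K$ | Positive constants depending only on $K$ |

## 7. Additional background

We use three known results.

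**I. Harmonic 1-forms** [Chiu, 2019, Theorem 1.1]. On a complete noncompact Ricci-flat manifold with Euclidean volume growth, every 1-form $\alpha$ with $(dd^*+d^*d)\alpha=0$ and $|\alpha|\le C(1+r)^\vartheta$ for some $\vartheta<1$ is exact.

**II. Gradient estimate** [Cheng and Yau, 1975]. On a complete manifold of real dimension $2K$ with $\operatorname{Ric}\ge0$, a positive harmonic function $H$ on $B_{2R}$ satisfies $|\nabla\log H|\le C_K/R$ on $B_R$.

**III. The metric with tangent cone $\mathbb C\times A_1$** [Székelyhidi, 2019, Theorem 1, (2.2), (3.1); 2020, Section 2]. Let $K\ge3$ and put
$$f=\sum_i(\theta^i)^2,\qquad\zeta=-f(\theta),\qquad d=\frac{2(K-1)}{K-2},\qquad S=|\theta|^{2/d}.$$
There is a complete non-flat Calabi–Yau landscape that is uniformly equivalent, outside a compact set, to the complex Hessian of
$$|\zeta|^2+S^2+\mathcal E,\qquad 
\mathcal E=\chi\!\left(\frac{S}{(|\zeta|^2+S^2)^{\alpha/2}}\right)|\zeta|^{2/d}\,(\varphi-S^2)(\zeta^{-1/2}\theta).\tag{7.1}$$
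Here $1/d<\alpha<1$, and $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The function $\varphi$ is even, smooth and strictly plurisubharmonic on $\{f=-1\}$. It satisfies $\varphi-S^2=o(S^2)$ at infinity, in $C^2$ after rescaling annuli to unit size.

**Axial potentials.** An axial metric has an invariant potential, obtained by averaging. Write $\theta=(z,w)\in\mathbb C^{K-1}\times\mathbb C$ and
$$P=|z|^2=e^\sigma,\quad W=|w|^2=e^x,\quad s=\Phi_\sigma=\sum_i z^i\partial_{z^i}\Phi,\quad y=\Phi_x=w\,\partial_w\Phi.$$
Where $PW\neq0$, the complex Hessian is unitarily equivalent to
$$\begin{pmatrix}\Phi_{\sigma\sigma}/P&\Phi_{\sigma x}/\sqrt{PW}\\ \Phi_{\sigma x}/\sqrt{PW}&\Phi_{xx}/W\end{pmatrix}\oplus\frac sP\,I_{K-2}.\tag{7.2}$$
In particular $\Phi$ is convex in $(\sigma,x)$. The functions $s$ and $y$ are smooth and nonnegative on $\mathbb C^K$.

Differentiating $\log\det h=0$ gives $\square\,\partial_i\Phi=0$. Hence
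$$\square y=1,\qquad\square s=K-1,\qquad\square x=0,\qquad(x,y)=1,\qquad(x,s)=0,\tag{7.3}$$
where the identities involving $x$ hold for $w\ne0$.

## 8. Condition number results

### 8.1. Volume growth

*Proof of Lemma 1.* Closed $h$-bounded sets are compact, so $h$ is complete.

We first smooth $r^2$. By Laplacian comparison, the distance $\rho$ from any point satisfies $e^{t\Delta}\rho^2\le\rho^2+4Kt$. Put
$$\psi=e^{\Delta}(r^2)+4K+1.$$
Then $\psi$ is smooth, and the semigroup property gives $\Delta\psi\le4K$. Integrating $r(\theta)^2\le2r(\theta')^2+2\operatorname{dist}(\theta,\theta')^2$ against the heat kernel gives $\psi\ge1+r^2/2$. In particular $\langle\theta\rangle^2\le C\psi^D$.

Let $m\ge K+1$ and $t\ge1$. The polynomials of degree at most $m$ form a space of dimension $N_m\ge m^K/K!$. Give it the norm
$$\|g\|^2=\int|g|^2e^{-m\psi/t}\,dV.$$
Let $Z_m(t)$ be the Gram determinant of the monomials. For an orthonormal basis $(g_a)$, define the probability measure
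$$\nu_{m,t}=N_m^{-1}\sum_a|g_a|^2e^{-m\psi/t}\,dV.$$
Jacobi's formula gives
$$t\,\partial_t\log Z_m=mN_m\int\frac\psi t\,d\nu_{m,t}.\tag{8.1}$$

Each monomial has squared norm at most
$$\int\big(\langle\theta\rangle^4e^{-\psi/t}\big)^m\langle\theta\rangle^{-2K-2}\,dV\le(Ct^{2D})^m.$$
By Hadamard's inequality, $\log Z_m(t)\le mN_m(2D\log t+C)$. Restricting the integrals to the unit polydisc, where monomials are orthogonal for $dV$, gives $\log Z_m(1)\ge-CmN_m$. We integrate (8.1) and apply Markov's inequality to obtain
$$\int_1^T\nu_{m,t}\{\psi\le4Dt\}\,\frac{dt}t\ge\frac12\log T-C,\tag{8.2}$$
with $C$ independent of $m$ and $T$.

**Claim.** *Fix $T$. For all large $m$ and all $t\in[1,T]$, the density of $\nu_{m,t}$ is at most $C_Kt^{-K}$ on the compact set $\{\psi\le4DT\}$.*

*Proof of claim.* At a point $\theta_0$ of this set, take centered complex affine coordinates $v$ with $h(\theta_0)=I$. They preserve Lebesgue measure because $\det h=1$. The mean of $\psi$ on $|v|=\rho$ is
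$$\psi(\theta_0)+\frac{\Delta\psi(\theta_0)}{4K}\rho^2+o(\rho^2)\le\psi(\theta_0)+2\rho^2$$
for $\rho\le\rho_0$, with $\rho_0$ uniform on the set.

Since $\log|g|^2$ is subharmonic, Jensen's inequality shows that the mean of $|g|^2e^{-m\psi/t}$ on this sphere is at least $e^{-2m\rho^2/t}$ times its value at $\theta_0$. For $m\ge T/\rho_0^2$, integration over $|v|^2\le t/m$ gives
$$|g(\theta_0)|^2e^{-m\psi(\theta_0)/t}\le C_K(m/t)^K\|g\|^2.$$
The claim follows because $\sum_a|g_a(\theta_0)|^2=\sup_{\|g\|=1}|g(\theta_0)|^2$. $\square$

Combining the claim with (8.2),
$$C_K\int_1^Tt^{-K}\operatorname{Vol}B_{\sqrt{8Dt}}\;\frac{dt}t\ge\frac12\log T-C\qquad\text{for all }T>1.$$
By Bishop–Gromov, $R^{-2K}\operatorname{Vol}B_R$ is nonincreasing. The last inequality shows that its limit is positive. $\square$

### 8.2. The rigidity criterion

*Proof of Lemma 2.* The function $\partial_i\Phi$ is harmonic, and on a Kähler manifold the Hodge Laplacian commutes with $\bar\partial$. So
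$$\alpha_i=\bar\partial(\partial_i\Phi)=h_{i\bar j}\,d\bar\theta^j$$
is a harmonic 1-form, with $|\alpha_i|\le C\sqrt{h_{i\bar i}}\le C(1+r)^\vartheta$. By Lemma 1 and result I, its real and imaginary parts are exact. The equation $d\alpha_i=0$ gives $\partial_kh_{i\bar j}=0$ for all $j,k$. Since $h$ is Hermitian, it is constant. $\square$

### 8.3. The quadratic lower bound

*Proof of Theorem 1, rigidity.* We may assume $\gamma>0$. Put $X=(\operatorname{tr}h)^{1/2}$ and $Y=(\operatorname{tr}h^{-1})^{1/2}$. Both exceed $1$ because $\det h=1$, and
$$XY\le C\langle\theta\rangle^{\gamma/2}.\tag{8.3}$$
A curve of unit $h$-speed has Euclidean speed at most $Y$. Thus $\langle\theta\rangle^{1-\gamma/2}$ is Lipschitz for $h$, and
$$\langle\theta\rangle\le C(1+r)^{2/(2-\gamma)}.\tag{8.4}$$
In particular $h$ is complete.

Up to constant factors, $X$ and $Y$ are the norms of the holomorphic tuples $(\partial_i)_i$ and $(d\theta^i)_i$. For either tuple $V$, the Bochner formula with $\operatorname{Ric}=0$ gives $\square|V|^2=|\nabla^{1,0}V|^2$. By Cauchy–Schwarz, $\log X$ and $\log Y$ are subharmonic.

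For $R\ge1$ define
$$M_X(R)=\sup_{B_R}\log X,\qquad M_Y(R)=\sup_{B_R}\log Y,\qquad E(R)=\log R+M_Y(R).$$
The speed bound gives $\log\langle\theta\rangle\le E(R)+\log2$ on $B_R$. By (8.3) and (8.4), we also have $\log R\le E(R)\le C(1+\log R)$.

Fix $\vartheta\in(\gamma/2,1)$. By result II there is $A\geq4$, independent of $R$, such that every positive harmonic function $H$ on $B_{AR/2}$ satisfies
$$\sup_{B_R}H\le\frac{2\vartheta}{\gamma}H(0).$$
Choose a smooth domain between $B_{AR/2}$ and $B_{AR}$. Let $H_X$ and $H_Y$ be the harmonic functions on it with boundary values $\log X$ and $\log Y$. They dominate $\log X$ and $\log Y$, so
$$M_X(R)+M_Y(R)\le\frac{2\vartheta}\gamma(H_X+H_Y)(0)\le\frac{2\vartheta}\gamma\sup_{B_{AR}}\log(XY)\le\vartheta E(AR)+C.$$
Equivalently,
$$M_X(R)-\log R\le\vartheta E(AR)-E(R)+C.$$

Apply this at radius $A^jR$, multiply by $\vartheta^j$, and sum over $j\ge0$. The right side telescopes, because $\vartheta^jE(A^jR)\to0$. Since $M_X$ is nondecreasing, we get
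$$\frac{M_X(R)-\log R}{1-\vartheta}\le-E(R)+C\le-\log R+C.$$
Hence $X\le C(1+r)^\vartheta$. By (8.4) and Lemma 2, $h$ is constant. This also proves $\mathsf c_K\ge2$. $\square$

### 8.4. Sharpness

*Proof of Theorem 1, upper bound.* For $K=2$, use the potential $|\theta^1|^2+|\theta^2+(\theta^1)^2|^2$, which appears in [Gracyk, 2026]. It has $\det h=1$ and $\operatorname{tr}h=2+4|\theta^1|^2$, so $\mathsf c(h)=4$.

For $K\ge3$, we show that the metric of result III satisfies
$$\lambda_{\min}\ge c\langle\theta\rangle^{-2/(K-1)}.\tag{8.5}$$
This suffices, since $\lambda_{\max}/\lambda_{\min}\le\lambda_{\min}^{-K}$. We use the rescalings of [Székelyhidi, 2019, Proposition 5].

Let $\theta_j\to\infty$, and let $S_j,\zeta_j$ be the corresponding values of $S,\zeta$. Pass to a subsequence along which $\theta_j/|\theta_j|$ converges and $c_j=\zeta_j/|\theta_j|^2\to c_\infty$. In the coordinates
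$$\tilde\theta=\theta/|\theta_j|,\qquad\tilde\zeta=(\zeta-\zeta_j)/S_j,$$
the graph $\zeta=-f(\theta)$ becomes $f(\tilde\theta)=-c_j-S_j^{1-d}\tilde\zeta$. Near the base points it converges smoothly to $\mathbb C\times\{f=-c_\infty\}$.

After division by $S_j^2$, the potential (7.1) equals $|\tilde\zeta|^2+S(\tilde\theta)^2+S_j^{-2}\mathcal E$, up to a pluriharmonic function. The cutoff has bounded derivatives in these coordinates. Wherever it is nonzero, $\alpha<1$ forces $S_j/|\zeta_j|\to0$, so $\zeta/\zeta_j\to1$ smoothly. There are two cases.

- If $c_\infty=0$, the decay of $\varphi-S^2$ gives $S_j^{-2}\mathcal E\to0$ in $C^2$. The limit potential is $|\tilde\zeta|^2+|\tilde\theta|^{4/d}$.
- If $c_\infty\ne0$, the cutoff is eventually $1$, because $\alpha d>1$. The limit potential is $|\tilde\zeta|^2+|c_\infty|^{2/d}\varphi(c_\infty^{-1/2}\tilde\theta)$.

Both limits are strictly plurisubharmonic at the base point, so their Hessians dominate a positive multiple of $|d\tilde\theta|^2$. Along the subsequence, therefore,
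$$\lambda_{\min}(\theta_j)\ge cS_j^2/|\theta_j|^2=c|\theta_j|^{-2/(K-1)}.$$
Every divergent sequence has such a subsequence, which proves (8.5). $\square$

## 9. Top eigenvalue results

### 9.1. An entire solution with slow blow-up

*Proof of Theorem 2.* Since $\lambda_{\max}/\lambda_{\min}\le\lambda_{\max}^K$, Theorem 1 gives $\mathsf b_K\ge2/K$. We turn to the example.

**Parameters.** Write $\varepsilon=\varepsilon_K$ and $p=p_K$, and note that $0<\varepsilon<0.45$. Put
$$a=1-\frac{\varepsilon}{K-1},\qquad a_1=\frac a{1+\varepsilon},\qquad\delta=K-\frac{K-1}a.$$
Then $(K-1)/K<a<1$ and $0<\delta<1$. Direct substitution gives
$$a(1-\delta)=\varepsilon,\qquad p=\frac{\varepsilon}{a\delta}\ge\varepsilon,\qquad p\varepsilon\le\frac{0.45^2}{1-1.5\cdot0.45}<1.\tag{9.1}$$
Let
$$G(\eta)=\eta^{K-1}(1-\eta)-a^{K-1}(1-a).$$
The identity $(1+\varepsilon)^K=K$ gives $G(a_1)=0$. The only positive critical point of $G$ is its maximum at $(K-1)/K$. So $G>0$ on $(a_1,a)$, with simple zeros at both ends.

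For $\eta\in(a_1,a]$ define
$$A(\eta)=\exp\left(-\int_\eta^a\frac{(a-t)t^{K-2}}{aG(t)}\,dt\right),\qquad B(\eta)=\frac{G(\eta)}{A(\eta)^{K-1}}.$$
Both extend smoothly across $a$. The function $A$ is increasing, and $(\log B)'=-\delta\eta^{K-1}/G$. Thus $B$ decreases from $+\infty$ to a simple zero at $a$.

The ratio $-(\log A)'/(\log B)'=(a-\eta)/(a\delta\eta)$ equals $p$ at $a_1$. So $\log A+p\log B$ has bounded derivative near $a_1$, and we obtain
$$A\asymp(1+B)^{-p},\qquad a-\eta\le\frac{CB}{1+B}.\tag{9.2}$$

**The potential.** For $(\xi,\eta)\in[0,\infty)\times(a_1,a]$ set
$$P=\xi(1+\xi)^{1/a-1}A(\eta),\qquad W=(1+\xi)^\delta B(\eta),$$
$$\Phi=\xi-(1-a)\log(1+\xi)+\int_\eta^a\frac{(a-t)t^{K-1}}{G(t)}\,dt\ \ge0.$$
For fixed $W\ge0$, the value $\eta=B^{-1}(W(1+\xi)^{-\delta})$ is nondecreasing in $\xi$. So $P$ increases strictly from $0$ to $\infty$, and $(\xi,\eta)\mapsto(P,W)$ is a bijection onto $[0,\infty)^2$.

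In the interior, put $e_1=d\xi/(\xi(1+\xi))$ and $e_2=\eta^{K-2}d\eta/G$. With $\sigma=\log P$ and $x=\log W$,
$$d\sigma=\frac{a+\xi}a\,e_1+\frac{a-\eta}a\,e_2,\qquad dx=\delta(\xi e_1-\eta e_2),\qquad d\Phi=\xi(a+\xi)e_1-\eta(a-\eta)e_2.\tag{9.3}$$
Therefore $d\sigma\wedge dx=-\delta(\xi+\eta)\,e_1\wedge e_2$, that is,
$$dP\wedge dW=-\delta(\xi+\eta)\,\frac{P}{\xi(1+\xi)}\,\frac{W\eta^{K-2}}{G}\,d\xi\wedge d\eta.$$
This Jacobian is also nonzero at $\xi=0$ and at $\eta=a$. So $\Phi$ is a smooth function of $(P,W)$ on the closed quadrant. Substituting $P=|z|^2$ and $W=|w|^2$ makes it a smooth function on $\mathbb C^K$.

**The equation.** From (9.3) we find
$$s=\Phi_\sigma=\xi\eta,\qquad y=\Phi_x=\frac{(a+\xi)(a-\eta)}{a\delta},$$
$$(\xi+\eta)e_1=\eta\,d\sigma+\frac{a-\eta}{a\delta}\,dx,\qquad(\xi+\eta)e_2=\xi\,d\sigma-\frac{a+\xi}{a\delta}\,dx.$$
Writing $\widetilde G=G/\eta^{K-2}$ and differentiating again,
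$$\Phi_{\sigma\sigma}=\frac{\eta^2\xi(1+\xi)+\xi^2\widetilde G}{\xi+\eta},\qquad
\Phi_{xx}=\frac{(a-\eta)^2\xi(1+\xi)+(a+\xi)^2\widetilde G}{(a\delta)^2(\xi+\eta)}.\tag{9.4}$$
Also $ds\wedge dy=-\delta^{-1}(\xi+\eta)\,d\xi\wedge d\eta$, so
$$\Phi_{\sigma\sigma}\Phi_{xx}-\Phi_{\sigma x}^2=\delta^{-2}\xi(1+\xi)\widetilde G.$$
Since $(K-1)(1/a-1)+\delta=1$, we have $P^{K-1}W=\xi^{K-1}(1+\xi)G$.

By (7.2), the complex Hessian is therefore positive definite with determinant $\delta^{-2}$ wherever $PW\ne0$. Continuity extends both facts to $\mathbb C^K$. Hence $\delta^{2/K}\Phi$ defines a Calabi–Yau landscape $h$.

**The Hessian bound.** We have $\xi+\eta\asymp1+\xi$ and $\widetilde G\le C(a-\eta)$. So (9.4) gives
$$s+\Phi_{\sigma\sigma}\le C\xi,\qquad\Phi_{xx}\le C(1+\xi)(a-\eta).$$
By (7.2) and (9.2),
$$\operatorname{tr}h\le\frac CA+\frac{C(1+\xi)^{1-\delta}}{1+B}.$$
The first term is at most $C(1+B)^p\le C(1+W)^p$. The second is bounded for $\xi\le1$. For $\xi\ge1$, use $\xi^{1/a}\le P/A\le CP(1+B)^p$. By (9.1), the second term is then at most
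$$CP^\varepsilon(1+B)^{p\varepsilon-1}\le C(1+P)^p.$$
Thus $\lambda_{\max}\le C\langle\theta\rangle^{2p}$.

**The axis.** On $z=0$ we have $\xi=0$ and $W=B$. There the eigenvalue on $\mathbb C^{K-1}$ is $\delta^{2/K}\eta/A\asymp\langle w\rangle^{2p}$, so $h_{w\bar w}\asymp\langle w\rangle^{-2p(K-1)}$.

The axis is the fixed set of the isometry $z\mapsto-z$, and is therefore totally geodesic. The radial function $\log h_{w\bar w}$ is nonconstant, hence not harmonic. So the axis is not flat, and neither is $h$. Finally, $p(K-1)>1$, so rays in the axis have finite length and $h$ is incomplete. $\square$

### 9.2. Moment map bound

*Proof of Lemma 3.* We have $u=s+y\ge0$ and $\Delta u=4K$. Since $h^{i\bar j}\partial_{\bar j}u=\theta^i$ is holomorphic, $\nabla^2u$ is invariant under the complex structure $J$.

Fix $T>0$, and consider a maximum point of $Q=(T-u)^K|\nabla u|^2$ on the compact set $\{u\le T\}$. The maximum is positive. At that point put $e=\nabla u/|\nabla u|$ and $q=|\nabla u|^2/(T-u)$.

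The first order condition is $\nabla|\nabla u|^2=Kq\nabla u$. It gives $\nabla^2u(e,e)=\nabla^2u(Je,Je)=Kq/2$. Applying Cauchy–Schwarz to the other $2K-2$ diagonal entries,
$$2|\nabla^2u|^2\ge K^2q^2+\frac{K^2(q-4)^2}{K-1}.$$
On the other hand, $\Delta\log Q\le0$ and Bochner's formula $\Delta|\nabla u|^2=2|\nabla^2u|^2$ give
$$2|\nabla^2u|^2\le K^2q^2+4K^2q+Kq^2.$$
Since $K^2/(K-1)>K$, these inequalities force $q\le C_K$. So $Q\le C_KT^{K+1}$ on $\{u\le T\}$.

At a point where $u>0$, take $T=2u$ to get $|\nabla u|^2\le C_Ku$. Since $u(0)=0$, integration along curves gives $u\le C_Kr^2$. $\square$

### 9.3. The logarithm is necessary for axial metrics

*Proof of Theorem 3.* Theorem 2 gives the upper bound. For the lower bound, fix $\epsilon\in(0,1)$ and put
$$b=(1-\epsilon)\frac{\log K}K,\qquad\tau_0=\Big(1-\frac\epsilon2\Big)\log K,\qquad\varrho=e^{-\tau_0}.$$
For all large $K$,
$$b<\frac1{100},\qquad\tau_0\ge1,\qquad(K-1)\frac{b(1+24b)}{1-12b}<\tau_0,\qquad b<\frac\varrho4.\tag{9.5}$$
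Fix such a $K$. Suppose that $h$ is axial and nonconstant with $\lambda_{\max}\le CN^b$, where $N=1+P+W$. We derive a contradiction, which proves $\mathsf b_K^{\rm ax}\ge2b$.

Regard the invariant potential as a function $\Phi(P,W)$ with $\Phi(0,0)=0$. It is nondecreasing in both variables. From (7.2), $\det h=1$ and $\partial_Wy=h_{w\bar w}$, we get
$$cN^{-2b}\le s/P\le CN^b,\qquad0<y/W\le CN^b.\tag{9.6}$$
The quotient $y/W$ extends continuously and positively to $w=0$.

**Step 1. There are arbitrarily large $\Lambda$ with $\Phi(0,e^\Lambda)\le e^{3b\Lambda}$.**

Suppose not. Where $W\ge P$ and $N$ is large, we then have $\Phi\ge cN^{3b}$. Convexity along the direction $(1,1)$ in the $(\sigma,x)$-plane gives $\Phi\le C+u\log N$, where $u=s+y$. Where $P\ge W$, (9.6) gives $u\ge s\ge cN^{1-2b}$ for large $N$.

In both cases $u\ge N^{2b}$ for large $N$. By Lemma 3, $N^{b}\le C(1+r)$, and so $\operatorname{tr}h\le C(1+r)$. Lemma 2 makes $h$ constant, a contradiction.

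**Step 2. The moment map lies in a wedge.**

Take a large $\Lambda$ as in Step 1, and put
$$L=12b\Lambda,\qquad\mathcal D=\{P\le e^L,\ W\le e^L\},\qquad t=\frac s{K-1}+e^{L/4}.$$
From now on, constants do not depend on $\Lambda$. We claim that
$$y\le\tau_0t\quad\text{on }\mathcal D.\tag{9.7}$$

At a point of $\mathcal D$ with $PW>0$, let $P'=se^{-b\Lambda}$. By (9.6), $P'\le e^\Lambda$ for large $\Lambda$. Integrating $\partial_P\Phi\le CN^b$ gives
$$\Phi(P',e^\Lambda)\le e^{L/4}+Cs.$$
Convexity in $(\sigma,x)$ and $\Phi\ge0$ now give
$$y(\Lambda-x)\le\Phi(P',e^\Lambda)+s\log(P/P')\le e^{L/4}+s(b\Lambda+2bL+C).$$
Since $\Lambda-x\ge(1-12b)\Lambda$, (9.5) yields (9.7) for large $\Lambda$. It extends to $PW=0$ by continuity.

**Step 3. A maximum principle.**

The following barrier is modeled on the rotationally symmetric shrinking Ricci solitons of Hamilton [1988]. On $[0,\tau_0]$ put
$$\Theta(\tau)=\tau-\varrho(e^\tau-1-\tau).$$
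Then $\Theta(0)=0$, $\Theta'(0)=1$, $0<\Theta'\le1$, and
$$1-\tau+(1-\varrho)\Theta-\Theta'=\varrho^2(e^\tau-1-\tau)\ge0.\tag{9.8}$$
With $\tau=y/t$, define
$$\Psi(y,t)=(1-\varrho)\log t+\int_{\tau_0}^{\tau}\frac{d\tau'}{\Theta(\tau')},\qquad F=\Psi(y,t)-x.$$
The integral differs from $\log\tau$ by a continuous function on $[0,\tau_0]$. So by (9.7), $F$ is continuous on $\mathcal D$, and
$$F=\log(y/W)-\varrho\log t+O(1).\tag{9.9}$$

Along a level curve of $\Psi$ in the $(y,t)$-plane, with dots denoting $t$-derivatives,
$$\dot\tau=-(1-\varrho)\Theta/t,\qquad\dot y=\tau-(1-\varrho)\Theta,\qquad\ddot y=\big(1-(1-\varrho)\Theta'\big)\dot\tau\le0.$$
Since $\Psi_y=1/(t\Theta)>0$, the tangent vector $v=(\dot y,1)$ satisfies $D^2\Psi(v,v)=-\Psi_y\ddot y\ge0$.

Let $0<\iota<1$. The function $F+\iota x$ tends to $-\infty$ as $w\to0$. Suppose it has a maximum in the interior of $\mathcal D$. At that point,
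$$dy=\frac{1-\iota}{\Psi_y}\,dx+\dot y\,dt.$$
Pairing this with $dt$ and with $dy$, and using (7.3), gives
$$(y,t)=\dot y\,(t,t),\qquad(y,y)=\frac{1-\iota}{\Psi_y}+\dot y^2\,(t,t).$$
Since $\square y=\square t=1$ and $\square x=0$, we find
$$\begin{aligned}
\square(F+\iota x)&=\Psi_y+\Psi_t+(1-\iota)\frac{\Psi_{yy}}{\Psi_y}+(t,t)\,D^2\Psi(v,v)\\
&\ge\frac{1-\tau+(1-\varrho)\Theta-(1-\iota)\Theta'}{t\Theta}\ \ge\ \frac{\iota\Theta'}{t\Theta}>0,
\end{aligned}$$
where we used (9.8). This is impossible at a maximum.

So $F+\iota x\le\max_{\partial\mathcal D}F+\iota L$ on $\mathcal D\cap\{w\ne0\}$. Letting $\iota\to0$ and using continuity,
$$F(0)\le\max_{\partial\mathcal D}F.\tag{9.10}$$

**Step 4. Boundary values.**

By (9.9), $F(0)\ge-\varrho L/4-C$. On $\partial\mathcal D$ there are two cases.

- If $t\ge e^{L/2}$, then (9.6) and (9.9) give $F\le(b-\varrho/2)L+C$.
- If $t<e^{L/2}$, then (9.6) rules out $P=e^L$ for large $L$, so $W=e^L$. By (9.7) and (9.9), $F\le-L/2+C$.

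Divide (9.10) by $L$ and let $\Lambda\to\infty$ along the sequence of Step 1. We obtain
$$-\frac\varrho4\le\max\Big\{b-\frac\varrho2,\ -\frac12\Big\}.$$
Since $\varrho<1$, this gives $b\ge\varrho/4$, contradicting (9.5). $\square$

## 10. Convexity results

*Proof of the Corollary.* Replacing $v$ by $iv$ in (4.1) reverses the sign of the second term of the numerator and changes nothing else. Apply this to extremal eigenvectors of $h$ at a point $\theta$, and take $R=|\theta|$. We get
$$\Gamma(R)\le\frac{\nu_2}{\lambda_{\max}(\theta)},\qquad\beta(R)\ge\frac{\nu_1}{\lambda_{\min}(\theta)}.$$
Choose $\gamma'\in(\gamma,2)$. By Theorem 1, there are points $\theta\to\infty$ with $\lambda_{\max}/\lambda_{\min}\ge|\theta|^{\gamma'}$. At these points
$$\Gamma(R)/\beta(R)\le(\nu_2/\nu_1)R^{-\gamma'},$$
which is at most $R^{-\gamma}$ once $R$ is large. $\square$
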